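\documentclass{amsart}
\usepackage{amssymb, amsmath, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\core}{core}

\begin{document}

\title{A Linear Algebra Approach to Weak Vector Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of L\'aszl\'o's existence theorem for weak vector equilibrium problems in Hausdorff topological vector spaces. No fixed point theorem and no lemma of KKM or Sperner type is used. The theorem is reduced, by one polynomial approximation, to a system $u_i^d=p_i(u)$, $i=1,\dots,n$, with $d$ large and odd. This system has a real solution because its quotient algebra has the odd dimension $d^n$. We also recover the versions of the theorem for reflexive Banach spaces and for perturbed problems.
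\end{abstract}

\maketitle

\section{Introduction}

The scalar equilibrium problem for a bifunction $\varphi:K\times K\to\R$ asks for a point $x_0\in K$ with $\varphi(x_0,y)\ge 0$ for every $y\in K$. Minimization problems, variational inequalities and Nash equilibria can all be put in this form \cite{BO}, and the basic existence result is Ky Fan's minimax inequality \cite{Fan72}.

Vector versions of the problem go back to Giannessi \cite{Gi}. We consider the one studied by L\'aszl\'o in \cite{L}. Here $K$ is a subset of a topological vector space $X$, a second such space $Z$ is ordered by a cone $C$ with nonempty interior, and a trifunction $F:K\times K\times K\to Z$ is given. One looks for $x_0\in K$ such that
\begin{equation}\label{p1}
F(x_0,y,x_0)\notin-\inte C,\quad\forall y\in K.
\end{equation}
The main existence result of that paper, \cite[Theorem 3.7]{L}, solves (\ref{p1}) under a continuity, a convexity, a diagonal and a coercivity condition.

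This result contains Brouwer's fixed point theorem (see Remark \ref{brouwer}), and the usual proofs quote a theorem of the same depth. The proof in \cite{L} quotes Fan's intersection lemma \cite{Fan61}, which rests on the KKM theorem \cite{KKM}. The latter is obtained by a passage to the limit, either from Sperner's lemma on finer and finer triangulations or from a combinatorial lemma on grids such as that of Petri and Voorneveld \cite{PV}. Another standard argument combines a partition of unity with Brouwer's theorem; see the first proof of \cite[Theorem 3.1]{L15}. The short analytic proofs of Brouwer's theorem \cite{Kr,Lax,Ro} need in turn a smooth approximation, the construction of a retraction, and an identity for integrals of Jacobians.

The earlier work closest to ours is algebraic. By the real B\'ezout theorem, $n$ real forms of odd degree in $n+1$ variables have a common nontrivial real zero; algebraic proofs were given by Behrend \cite{Be} and Lang \cite{La}. Together with Weierstrass approximation this yields the Borsuk--Ulam theorem. For algebraic proofs of the latter see Knebusch \cite{Kn}, Arason and Pfister \cite{AP}, and the account of Sjogren \cite{Sj}. A further geometric construction leads from there to the KKM theorem \cite{SS}, and so to (\ref{p1}).

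In this paper we keep the idea of combining approximation with odd degree, but we dispense with all of these intermediate theorems. We use only the system
\begin{equation}\label{sys}
u_i^d=p_i(u),\quad i=1,\dots,n,
\end{equation}
where the odd exponent $d$ is chosen after the polynomials $p_i$. For large $d$ the leading terms are pure powers, so that B\'ezout's theorem can be replaced by division of exponents with remainder. Moreover, all solutions lie in a fixed cube, and at a solution $u_i$ has the sign of $p_i(u)$. These signs are all that the equilibrium problem requires. The resulting proof has no subdivisions, derivatives, integrals or sequences of approximate solutions. Beyond elementary linear algebra and point-set topology, it uses only the Weierstrass theorem and the fact that a real polynomial of odd degree has a real root. The solvability of (\ref{sys}) is classical. Our contribution is the direct reduction of (\ref{p1}) to it, which we have not seen elsewhere.

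Section 2 fixes the terminology and solves (\ref{sys}). Section 3 proves L\'aszl\'o's theorem under its original hypotheses. Sections 4 and 5, which are not needed for that proof, treat reflexive Banach spaces and perturbed problems.

\section{Preliminaries}

Throughout, $X$ and $Z$ are real Hausdorff topological vector spaces, $K\subseteq X$ is nonempty and convex, and $C\subseteq Z$ is a convex pointed cone with nonempty interior. The set $-\inte C$ is open, convex and stable under multiplication by positive numbers, and
\begin{equation}\label{cone}
-\inte C-C\subseteq-\inte C,
\end{equation}
since the left side is an open subset of $-C$. On $\R^n$ we use the norm $|u|=\max_i|u_i|$ and the standard basis $e_1,\dots,e_n$. For $s\in\R$ we put $s^+=\max\{s,0\}$.

\begin{definition}
A map $h:K\to Z$ is \emph{$C$-upper semicontinuous} if, for each $x\in K$ and each neighborhood $V$ of $h(x)$, it takes some neighborhood of $x$ in $K$ into $V-C$. It is \emph{$C$-convex} if
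$$h\Big(\sum_i\lambda_iy_i\Big)\in\sum_i\lambda_ih(y_i)-C$$
for every finite convex combination of points $y_i\in K$. (By induction, it is enough to require this for two points.)
\end{definition}

We use the Weierstrass theorem in the following form: every continuous real function on a compact cube in $\R^n$ is a uniform limit of polynomials. Our only other tool is the next lemma.

\begin{lemma}\label{odd}
Let $p_1,\dots,p_n\in P=\R[t_1,\dots,t_n]$, and let $d$ be an odd positive integer larger than all their total degrees. Then (\ref{sys}) has a solution $u\in\R^n$.
\end{lemma}

\begin{proof}
Put $q_i=t_i^d-p_i$ and let $I$ be the ideal generated by $q_1,\dots,q_n$. Given a multi-index $m=(m_1,\dots,m_n)$, write $m_i=dk_i+r_i$ with $0\le r_i<d$, and set
$$b_m=\prod_{i=1}^n q_i^{k_i}t_i^{r_i}=t_1^{m_1}\cdots t_n^{m_n}+\text{terms of lower total degree}.$$
By triangularity, the $b_m$ form a basis of $P$. Since $q_ib_m=b_{m+de_i}$, the ideal $I$ is the span of those $b_m$ for which some $m_i\ge d$. Hence $P/I$ has dimension $d^n$ over $\R$, and this number is odd.

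Among the ideals of $P/I$ of odd dimension, $P/I$ itself included, let $V$ be one of least dimension. Multiplication by $t_i$ on $V$ has a characteristic polynomial of odd degree, hence a real eigenvalue $u_i$. The kernel and the image of multiplication by $t_i-u_i$ on $V$ are ideals whose dimensions add up to $\dim V$. The image is smaller than $V$, so its dimension is even. The kernel therefore has odd dimension, so it equals $V$.

Thus every $t_i$ acts on $V$ as the scalar $u_i$, and so every $q_i$ acts as the scalar $q_i(u)$. But $q_i\in I$ acts as zero, and $V\ne\{0\}$. Hence $q_i(u)=0$ for all $i$.
\end{proof}

\begin{remark}
After homogenization, Lemma \ref{odd} is a special case of the real B\'ezout theorem, and the devices in its proof are known. The dimension count is the simplest case of a Gr\"obner basis computation. Reading solutions off the eigenvalues of multiplication operators is also standard \cite[Chapter 2]{CLO}. The argument with kernel and image is Derksen's \cite{De}. Real points of finite algebras, and their use in solving polynomial systems, are studied in \cite{BS}.
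\end{remark}

\section{Solution existence through a polynomial system}

For $y\in K$ we write
$$G(y)=\{x\in K: F(x,y,x)\notin-\inte C\},$$
so that the solution set of (\ref{p1}) is $\bigcap_{y\in K}G(y)$. The three continuity conditions of \cite{L} serve only to make these sets closed. This is \cite[Lemma 3.5]{L}, and we include the routine verification.

\begin{lemma}\label{closed}
Let $K$ be closed, let $y\in K$, and put $h(x)=F(x,y,x)$. Each of the following conditions implies that $G(y)$ is closed.
\begin{itemize}
\item[(a)] If a net $x_\alpha\to x$ in $K$ satisfies $h(x_\alpha)\notin-\inte C$ for all $\alpha$, then $h(x)\notin-\inte C$.
\item[(b)] The map $h$ is $C$-upper semicontinuous on $K$.
\item[(c)] For each net $x_\alpha\to x$ in $K$ there is a net $z_\alpha\to z$ in $Z$ with $h(x_\alpha)\in z_\alpha-C$ and $z\in h(x)-C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x_\alpha\in G(y)$ converge to $x$. Then $x\in K$. Suppose that $h(x)\in-\inte C$. This is excluded by (a). Under (b), take $V=-\inte C$. Under (c), note that $z\in-\inte C$ by (\ref{cone}), so that eventually $z_\alpha\in-\inte C$. In both cases we eventually have $h(x_\alpha)\in-\inte C-C\subseteq-\inte C$, contrary to $x_\alpha\in G(y)$.
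\end{proof}

We can now prove the main result.

\begin{theorem}[{L\'aszl\'o \cite[Theorem 3.7]{L}}]\label{main}
Let $K\subseteq X$ be nonempty, convex and closed, and suppose that $F:K\times K\times K\to Z$ has the following properties.
\begin{itemize}
\item[(i)] For each $y\in K$, at least one of the conditions (a), (b), (c) of Lemma \ref{closed} holds.
\item[(ii)] For each $x\in K$, the map $y\mapsto F(x,y,x)$ is $C$-convex.
\item[(iii)] For each $x\in K$, $F(x,x,x)\notin-\inte C$.
\item[(iv)] There are a nonempty compact set $K_0\subseteq X$ and a point $y_0\in K$ with $F(x,y_0,x)\in-\inte C$ whenever $x\in K\setminus K_0$.
\end{itemize}
Then problem (\ref{p1}) has a solution.
\end{theorem}

\begin{proof}
Suppose that there is no solution. The sets $G(y)$ are closed, and $G(y_0)\subseteq K_0$ is compact. Hence finitely many of them, say $G(y_1),\dots,G(y_n)$, have no common point.

Let $B=[-2,2]^n$ and $Q=\{u\in B:\max_i u_i\ge1\}$. Define a continuous map $\pi:Q\to K$ and compact sets $A_i\subseteq Q$ by
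$$\pi(u)=\frac{u_1^+y_1+\dots+u_n^+y_n}{u_1^++\dots+u_n^+},\qquad A_i=\pi^{-1}(G(y_i)).$$
Each $A_i$ contains $e_i$, by (iii), and the $A_i$ have no common point. So $\max_i\dist(u,A_i)$ has a positive minimum $\delta$ on $B$. Choose polynomials $p_i$ that differ from $\frac3\delta\dist(\cdot,A_i)-1$ by less than $1$ on $B$. Then
\begin{equation}\label{signs}
p_i<0\ \text{ on }A_i,\qquad \max_ip_i>1\ \text{ on }B.
\end{equation}

Let $D$ be the largest degree of the $p_i$, and let $M$ be such that $|p_i(u)|\le M|u|^D$ for all $i$ and all $|u|\ge1$. Fix an odd $d>D$ with $2^{d-D}>M$. By Lemma \ref{odd} there is $u\in\R^n$ with
$$u_i^d=p_i(u),\quad i=1,\dots,n.$$
If $|u|\ge2$, then $|u|^d=\max_i|p_i(u)|\le M|u|^D<|u|^d$, which is absurd. So $u\in B$. By (\ref{signs}) some $u_i^d$ exceeds $1$, and since $d$ is odd, $u\in Q$.

The point $x=\pi(u)$ is a convex combination $\sum_{i\in J}\lambda_iy_i$, where $J=\{i:u_i>0\}$. For $i\in J$ we have $p_i(u)=u_i^d>0$, so $u\notin A_i$ by (\ref{signs}). This means that $F(x,y_i,x)\in-\inte C$. Now (ii), the convexity of $-\inte C$ and (\ref{cone}) give
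$$F(x,x,x)\in\sum_{i\in J}\lambda_iF(x,y_i,x)-C\subseteq-\inte C,$$
contrary to (iii).
\end{proof}

\begin{remark}\label{brouwer}
Let $T$ be a continuous self-map of a nonempty compact convex set $K\subseteq\R^n$. Theorem \ref{main} applies with $Z=\R$, $C=[0,\infty)$, $K_0=K$ and $F(x,y,z)=\langle z-Tz,y-x\rangle$. Taking $y=Tx_0$ in (\ref{p1}) gives $Tx_0=x_0$. Thus any proof of Theorem \ref{main} has to overcome, or quote, the difficulty of Brouwer's theorem. Here that work is done by Lemma \ref{odd}.
\end{remark}

\begin{remark}
The dual problem of \cite{L} asks for $x_0\in K$ with $F(x_0,y,y)\notin-\inte C$ for all $y\in K$. The point found above solves it too if $F$ is weakly $C$-pseudomonotone in the third variable, that is, if $F(x,y,x)\notin-\inte C$ always implies $F(x,y,y)\notin-\inte C$. The full comparison of the two solution sets in \cite[Theorem 3.1]{L} is already elementary, and we do not repeat it.
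\end{remark}

Other coercivity conditions reduce to Theorem \ref{main} by the segment argument used in \cite{BO,L}. For a convex set $K_0\subseteq K$, let $\core_KK_0$ be the set of those $z\in K_0$ such that for every $y\in K$ there is $t\in\,]0,1]$ with $(1-t)z+ty\in K_0$. In the next statement $K$ need not be closed.

\begin{corollary}\label{core}
Let $K_0\subseteq K$ be nonempty, compact and convex, and let the restriction of $F$ to $K_0\times K_0\times K_0$ satisfy (i) and (iii). Suppose that, for each $x\in K_0$, the map $y\mapsto F(x,y,x)$ is $C$-convex on $K$ and takes a value in $-C$ at some point of $\core_KK_0$. Then problem (\ref{p1}) has a solution.
\end{corollary}

\begin{proof}
Theorem \ref{main}, applied on $K_0$, gives $x_0\in K_0$ such that $h=F(x_0,\cdot,x_0)$ takes no value in $-\inte C$ on $K_0$. Choose $z\in\core_KK_0$ with $h(z)\in-C$. Given $y\in K$, choose $t\in\,]0,1]$ with $w=(1-t)z+ty\in K_0$. If $h(y)$ were in $-\inte C$, we would get $h(w)\in(1-t)h(z)+th(y)-C\subseteq-\inte C$, a contradiction.
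\end{proof}

This contains \cite[Theorem 3.9]{L}. There a suitable point $z$ is assumed to exist for $x\in K_0\setminus\core_KK_0$, and the assumption $F(x,x,x)\in-C$ allows $z=x$ for the remaining $x$.

\section{The case of a reflexive space}

In a reflexive Banach space the compact set can be cut out by a ball.

\begin{corollary}\label{refl}
Let $X$ be a reflexive Banach space, let $K\subseteq X$ be convex and closed, and let $F$ satisfy (i)--(iii) for the weak topology. Suppose that, for some $r>0$, the set $K_0=\{x\in K:\|x\|\le r\}$ is nonempty and each $x\in K_0$ admits $z\in K$ with $\|z\|<r$ and $F(x,z,x)\in-C$. Then problem (\ref{p1}) has a solution.
\end{corollary}

\begin{proof}
The set $K_0$ is convex and weakly compact, and each $z\in K$ with $\|z\|<r$ lies in $\core_KK_0$. So Corollary \ref{core} applies.
\end{proof}

\begin{remark}
This is \cite[Theorem 4.3]{L}, with the tacit assumption $K_0\ne\emptyset$ made explicit. If $F(x,x,x)\in-C$ for all $x$, only the points with $\|x\|=r$ have to be checked. This gives \cite[Theorem 4.4]{L}, under the same tacit assumption, and, on taking $r$ large, \cite[Theorem 4.1]{L}.
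\end{remark}

\section{On perturbed problems}

For bifunctions $f,g:K\times K\to Z$, the perturbed problem asks for $x_0\in K$ such that
$$f(x_0,y)+g(x_0,y)\notin-\inte C,\quad\forall y\in K.$$
It is problem (\ref{p1}) for $F(x,y,z)=f(z,y)+g(x,y)$. With this choice, \cite[Theorem 5.1]{L} is a special case of Theorem \ref{main}. Likewise \cite[Theorem 5.7]{L}, which is proved there by a second appeal to Fan's lemma, is a special case of Corollary \ref{core}: its diagonal condition gives $F(x,x,x)\in(-C)\setminus(-\inte C)$ on $K_0$, so one may again take $z=x$ when $x\in\core_KK_0$.

\end{document}
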